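# From One Shot to Exponentially Many: Sharp Thresholds for Feature Redundancy in Few-Shot Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. explain why weak features harm few-shot transfer with a theorem about a two-dimensional Gaussian task. It covers the nearest-centroid classifier (NCC) and linear probing with a single shot. We extend it to linear probing with any number of shots and find where redundancy ends. For arbitrary dimension and covariance, one curve describes, up to an explicit tolerance, every probe trained with a convex nonincreasing loss and a norm penalty. In the original task and its independent products, this gives a closed-form shot threshold that is exponential in the squared class separation and sharp as that separation grows. Below the threshold, weak high-variance features hurt every Euclidean-regularized probe, however it is tuned. Above it, they help a support vector machine. We also show that the original theorem needs an extra hypothesis on the ratio of the variances. We replace it by an exact formula and by a criterion valid in any dimension.

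**Index Terms:** Few-Shot Learning, Feature Redundancy, Linear Probing.

## 1 Introduction

A few-shot classifier built on frozen features often improves when most features are discarded. Zhang, Luo, Gao, Zou, Shen and Song [1] call this *feature redundancy*. In their experiments it persists for NCC as the number of shots $n$ grows, but eventually vanishes for linear probing.

Their explanation uses two independent Gaussian features, with importances $w_i=|\mu_{a,i}-\mu_{b,i}|/(2\sigma_i)$. Their redundancy theorem [1, Theorem 4.1] asserts that if

$$w_2>1.2/\sqrt n,\qquad w_1>2w_2+2.7/\sqrt n,\tag{1}$$

then the second feature raises the error of NCC with probability at least $0.9$. Linear probing is covered only at $n=1$, where it coincides with NCC. A companion bound [1, Theorem 4.2] shows that the second feature eventually helps an empirically optimal linear classifier, but it certifies no benefit until $n>e^{w_1^2}$. The range between these two results is left open.

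> *When is a set of features redundant, and how many shots does linear probing need before those features become useful?*

The answer involves the variance ratio $r=\sigma_2^2/\sigma_1^2$, which does not appear in (1). For $w_1>w_2>0$, put

$$r_0=\frac{2w_1^2}{w_1^2-w_2^2},\qquad R_*=\frac{w_1^2+w_2^2}{2w_1}\cdot\frac{r-r_0}{r-1}\quad(r>r_0).\tag{2}$$

We make three contributions.

- **A corrected theorem for NCC.** We compute the probability of redundancy exactly and show that it has a single threshold in $r$. We then give a two-sided criterion in any dimension and at any confidence level (Theorems 3.1 and 3.2).
- **One curve for all linear probes.** We give upper and lower bounds that hold simultaneously for all convex nonincreasing losses and all regularization strengths. They hold for any covariance and do not depend on its condition number (Theorem 4.1).
- **The sharp number of shots.** For $r>r_0$ and $q$ independent copies of the two features, redundancy lasts from $n=1$ until $n=\exp\big((1+o(1))qR_*^2/2\big)$, as $qw_1^2\to\infty$ (Theorem 4.3).

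## 2 Preliminaries

**Tasks.** Classes $a$ and $b$ are equally likely and Gaussian in $\mathbb R^d$, with a common covariance $\Sigma\succ0$. Our classifiers commute with translations, so we take the means to be $\mu\neq0$ and $-\mu$. The support set has $n$ points $z_j^y$ from each class $y$, with centroids $p_a,p_b$. The vectors

$$\hat\mu=\tfrac12(p_a-p_b)\sim\mathcal N(\mu,\Sigma/2n),\qquad \bar p=\tfrac12(p_a+p_b)\sim\mathcal N(0,\Sigma/2n)$$

are independent of each other and of the residuals $z_j^y-p_y$. The *pair model* of [1] has $d=2$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\sigma_2^2)$.

**Errors.** Write $\|\beta\|_\Sigma=(\beta^\top\Sigma\beta)^{1/2}$. The rule that predicts $a$ when $\langle\beta,z\rangle+\beta_0>0$ has *separation* and *offset*

$$m(\beta)=\frac{\langle\beta,\mu\rangle}{\|\beta\|_\Sigma},\qquad o=\frac{\beta_0}{\|\beta\|_\Sigma}.$$

Its class errors are $\Phi(-m-o)$ and $\Phi(-m+o)$, where $\Phi$ is the standard normal distribution function. Their average, which we call the error, lies between $\Phi(-\max(m,0))$ and $\Phi(-m+|o|)$. The Bayes separation is $W=\|\Sigma^{-1/2}\mu\|_2$. NCC uses $\beta=\hat\mu$ and $\beta_0=-\langle\hat\mu,\bar p\rangle$.

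**Linear probes.** Put $x_j^a=z_j^a$ and $x_j^b=-z_j^b$, and fix any norm $\|\cdot\|$. For a probability vector $c_1\ge\dots\ge c_n$, let $L_c(t_1,\dots,t_n)=\sum_jc_jt_{(j)}$, where $t_{(1)}\le\dots\le t_{(n)}$. This is the smallest weighted sum over all orderings of the weights. Given two such vectors $c^a,c^b$, define

$$F(\beta)=\tfrac12\sum_{y}L_{c^y}\big(\langle\beta,x_1^y\rangle,\dots,\langle\beta,x_n^y\rangle\big).$$

A *probe* is a vector $\hat\beta\ne0$ such that $\hat\beta/\|\hat\beta\|$ maximizes $F$ on the unit ball for some $c^a,c^b$. The weights may depend on the data. The definition includes two families.

1. *Regularized loss minimization.* Let $\ell:\mathbb R\to[0,\infty)$ be convex and nonincreasing, such as the logistic, hinge or exponential loss. For $\Lambda>0$ and $p\ge1$, every nonzero $\hat\beta$ obtained by minimizing
$$\sum_j\Big[\ell(\langle\beta,x_j^a\rangle+\beta_0)+\ell(\langle\beta,x_j^b\rangle-\beta_0)\Big]+\Lambda\|\beta\|^p\tag{3}$$
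is a probe (Lemma B.1). Its *fitted intercept* is the optimal $\beta_0$, or the midpoint of the optimal interval if there are several.

2. *Support vector machines.* Taking $c^a=c^b$ uniform on $k$ entries gives $\mathrm{SVM}_k$, whose direction is that of the $\nu$-SVM [2], [3]. Its fitted intercept places the boundary midway between the two weighted class means. For the Euclidean norm, $\mathrm{SVM}_1$ is the hard-margin SVM and $\mathrm{SVM}_n$ is NCC.

## 3 The Missing Parameter: The Variance Ratio

### 3.1 A Motivating Observation

Take $\sigma_1=\sigma_2$, $w_1=3$ and $w_2=1$. Condition (1) holds for large $n$. Yet the error of NCC tends to $\Phi(-\sqrt{10})$ with both features and to $\Phi(-3)$ with the first alone. The probability of redundancy therefore tends to zero.

The discussion in [1] clearly intends the second feature to have high variance. The theorem as printed in its main text omits this assumption and fails without it.

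### 3.2 The Exact Probability of Redundancy

Fix $n$, $w_1>0$ and $w_2\ge0$ in the pair model. Let $P(r)$ be the probability studied in [1], namely that the second feature raises the class-$a$ error of NCC.

**Theorem 3.1 (A single variance threshold).** *Let $\alpha_i=\sqrt{2n}\,w_i$, and let $X_i\sim\mathcal N(\alpha_i,1)$ be independent. Put $e_i=\operatorname{sgn}X_i$ and $\varphi=\frac12\arctan(r|X_2|/|X_1|)$. Then*

$$P(r)=\mathbb E\,\Phi(e_1\alpha_1\sin\varphi-e_2\alpha_2\cos\varphi).$$

*This function is continuous and strictly increasing, and $P(0+)=2\Phi(\alpha_2)\Phi(-\alpha_2)\le\frac12$. If $w_1\ge w_2+1.7/\sqrt n$, there is $r_*\in(0,\infty)$ such that $P(r)\ge0.9$ if and only if $r\ge r_*$.*

The proof is in **Appendix A**. No condition on the importances alone can give the conclusion of [1]. For sufficiently large $r$, however, a much weaker condition than (1) is enough.

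### 3.3 Any Dimension and Any Confidence

Split the features into a retained block $S$ and an added block $T$. The blocks are independent, with arbitrary covariances $\Sigma_S,\Sigma_T$. For $\eta\in(0,1)$, let $\delta=\sqrt{\log(8/\eta)/n}$. For a block $A$, define

$$N_A=\Big(\|\mu_A\|_\Sigma^2+\frac{\operatorname{tr}\Sigma_A^2}{2n}\Big)^{1/2},\qquad Q_A=\frac{\|\mu_A\|_2^2}{N_A},\qquad \zeta_A=\frac{2\delta\|\Sigma_A\|_{\rm op}}{N_A},$$

$$N_A^\pm=(1\pm\zeta_A)N_A,\qquad Q_A^\pm=\frac{Q_A\pm\delta}{1\mp\zeta_A}\pm\delta .$$

Let $\psi(u)=u/(1+\sqrt{1+u^2})=\tan(\frac12\arctan u)$.

**Theorem 3.2 (Redundancy criterion for NCC).** *Suppose $\zeta_S,\zeta_T<1$. With probability at least $1-\eta$, adding $T$*

- *raises both class errors if $Q_T^+<\psi(N_T^-/N_S^+)\,Q_S^-$;*
- *lowers both class errors if $Q_T^->\psi(N_T^+/N_S^-)\,Q_S^+$.*

*In the pair model with $r>2$, the first conclusion holds whenever*

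$$w_2\ge C_r\delta,\qquad w_1\ge\sqrt{\frac r{r-2}}\;w_2+C_r\delta,\tag{4}$$

*where $C_r$ depends only on $r$. The factor $\sqrt{r/(r-2)}$ cannot be reduced.*

The proof is in **Appendix A**. Condition (4) is the corrected form of (1). The factor 2 in (1) is too small for $r<8/3$ and larger than necessary for $r>8/3$.

## 4 Beyond One Shot: Feature Redundancy for Every Linear Probe

### 4.1 One Curve for All Probes

**Geometric intuition.** In a given direction, the $k$ most extreme of $n$ Gaussian points lie roughly

$$\rho_k=\sqrt{2\log(n/k)}$$

standard deviations from the mean. This suggests that $F(\beta)\approx\langle\beta,\mu\rangle-s\|\beta\|_\Sigma$ for some $s$ between $0$ and $R=\sqrt{2\log n}$. The support set then penalizes variance with strength at most $R$, whatever the loss. Recovering the Bayes direction requires strength $W$.

**Theoretical verification.** Define the *depth* of a probe with weights $c^a,c^b$ by

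$$s=\tfrac12\sum_y\sum_{k=1}^n\pi_k^y\rho_k,\qquad \pi_k^y=k(c_k^y-c_{k+1}^y),\quad c^y_{n+1}=0.$$

Each $\pi^y$ is a probability vector, so $0\le s\le R$. The depth of $\mathrm{SVM}_k$ is $\rho_k$. For real $t$, let

$$\Gamma(t)=\max_{\|\beta\|=1}\big(\langle\beta,\mu\rangle-t\|\beta\|_\Sigma\big),$$

and fix a maximizer $\beta_t$. Put $M(t)=m(\beta_t)$ for $t<W$, and $M(t)=W$ for $t\ge W$. The curve $M$ is nondecreasing. For the Euclidean norm and $0<t<W$,

$$\beta_t\propto(\Sigma+\lambda I)^{-1}\mu,\qquad\text{where }\lambda>0\text{ solves }\ \|(\Sigma+\lambda I)^{-1}\mu\|_\Sigma=t,\tag{5}$$

and $\beta_0\propto\mu$ at $t=0$. These facts are verified in Appendix B.

**Theorem 4.1 (Separation of every probe).** *There is an absolute constant $C$ with the following property. For any $n,d,\mu,\Sigma$, any norm and any $\eta\in(0,1)$, put*

$$\varepsilon=C\left(\sqrt{\frac dn}+\sqrt{\log\frac{d(W+2)}{\eta}}\right),\qquad \tau=3\varepsilon+\sqrt{3\varepsilon W}.$$

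*With probability at least $1-\eta$, both statements below hold.*

*(a) Every probe, of any depth $s$, satisfies*

$$M(s-\tau)-\tau\ \le\ m(\hat\beta)\ \le\ M(s+\tau)+\tau .$$

*In particular, no probe has separation above $M(R+\tau)+\tau$.*

*(b) Suppose $W>2\varepsilon$, and let $k$ be the smallest index with $\rho_k+2\varepsilon<W$. Then $\mathrm{SVM}_k$ exists, its separation is at least $M(R-\tau)-\tau$, and its offset satisfies $|o|\le3\varepsilon$.*

The proof is in **Appendix B**. The tolerance $\tau$ is $o(W)$ when $W\to\infty$ and $d/n+\log(d/\eta)=o(W^2)$. The upper bound remains valid if the loss and the regularization strength are selected using the test error.

The theorem gives a redundancy test for any subset $S$, even one correlated with the other features. Let $M_S$ be the curve of the task restricted to $S$. If

$$M_S(R-\tau)>M(R+\tau)+3\tau,$$

then, with probability at least $1-2\eta$, an SVM on $S$ has smaller error than every probe on all features. If the same inequality holds with $M$ and $M_S$ exchanged, an SVM on all features beats every probe on $S$. Both claims follow by applying (a) to one task and (b) to the other.

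When $n$ is much smaller than $d$, the next bound compares probes directly with NCC.

**Proposition 4.2.** *Use the Euclidean norm, and put $R'=\sqrt{2\log(2n/\eta)}$ and $e=\hat\mu/\|\hat\mu\|_2$. With probability at least $1-\eta$, every unit probe satisfies*

$$\frac{\|\hat\beta-e\|_\Sigma}{\|e\|_\Sigma}\le\vartheta,\qquad |m(\hat\beta)-m(\hat\mu)|\le2W\vartheta,\qquad\text{where }\ \vartheta^2=\frac{2R'\|\Sigma\|_{\rm op}}{\|\hat\mu\|_\Sigma}.$$

### 4.2 How Many Shots Remove Redundancy?

Take $q$ independent copies of the pair model, so that $d=2q$. Let $S$ contain the $q$ copies of the first feature. Its Bayes separation is $\omega=\sqrt q\,w_1$. Put

$$\omega_n=\omega\Big(1+\frac1{2nw_1^2}\Big)^{-1/2}.$$

**Theorem 4.3 (Sharp shot threshold).** *Use the Euclidean norm. Fix $r>0$, the ratio $w_2/w_1\in(0,1)$, and $\gamma\in(0,1)$. There is $c_0>0$ such that, along any sequence of tasks with $w_1\ge1$ and $\omega\to\infty$, the following hold with probability tending to one.*

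*(a) Suppose $r>r_0$ and $\sqrt{2\log n}\le(1-\gamma)\sqrt q\,R_*$. Every probe on $S$, with its fitted intercept, has error $\Phi(-(1+o(1))\omega_n)$. Every probe on all features, with any intercept, has error at least $\Phi(-(1-c_0)\omega_n)$.*

*(b) Suppose $r>r_0$ and $\sqrt{2\log n}\ge(1+\gamma)\sqrt q\,R_*$. Some $\mathrm{SVM}_k$ on all features has error at most $\Phi(-(1+c_0)\omega)$, which is below the Bayes error on $S$. If also $\sqrt{2\log n}\le(1-\gamma)W$, the hard-margin SVM does so.*

*(c) Suppose $r<r_0$ and $nw_1^2\to\infty$. Every probe on all features has separation at least $(1+c_0)\omega$.*

The proofs of Proposition 4.2 and Theorem 4.3 are in **Appendix C**.

With $q=1$, part (a) extends redundancy from one shot to exponentially many. The second feature then multiplies the error by a factor exponential in $w_1^2$. Part (b) shows that the constant in the exponent of the shot threshold is best possible. Since $R_*<w_1$, the benefit starts before $e^{w_1^2/2}$ shots.

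The theorem also applies with constant means and variances as $d\to\infty$. The numerical example in [1] has $w_1=5/3$, $w_2=1$ and $r=(10/0.6)^2$, which gives $R_*\approx1.125$. For independent copies of that example, the critical number of shots satisfies $\log n\approx0.316\,d$ to leading order.

## 5 Discussion and Related Work

**Peaking and prototype classifiers.** It has long been known that added features can hurt a plug-in classifier [4], [5]. Ratios such as $Q_A$ appear in earlier analyses of prototype and averaging classifiers [6], [7]. The independence of $\hat\mu$ and $\bar p$ is classical and was recently used for one-shot classification in [8]. Section 3 uses these ingredients to compare two feature sets on the same support sample.

**Linear classifiers on Gaussian mixtures.** Exact asymptotics for a fixed convex loss are known when $n$ and $d$ are proportional [9]. Finite-sample bounds are known for overparameterized max-margin and ridge classifiers [10], [11]. Directions of the form $(\Sigma+\lambda I)^{-1}\mu$ already occur in this literature; see [11]. Those regimes exclude the exponentially large samples at which our transition occurs.

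Efron [12] showed that logistic regression loses asymptotic efficiency as the classes move apart. Buna, Liu and Rebeschini [13] prove an exponential sample gap between interpolation and early stopping in a mixture with label noise. Our obstruction has clean labels and holds at every regularization strength. We are not aware of an earlier result that locates the redundancy threshold for linear probing.

**Convex hulls and extreme values.** The geometric view of SVMs comes from [3]. Replacing the classes by ellipsoids, as $\Gamma$ does, underlies the minimax probability machine [14] and the unified model of [15]. The closest probabilistic idea is due to Chaudhuri et al. [16], who use extreme values to analyze hard-margin SVMs on imbalanced spherical data. Theorem 4.1 adds a quantitative link between sample and ellipsoid that is uniform over losses and covariances.

**Limitations.** We treat two Gaussian classes with a common covariance. The shot threshold is sharp in the limit of large separation, where both errors are small and redundancy changes their exponent. We do not claim that it is accurate at small separation. The squared loss and early-stopped gradient descent are not covered.

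## 6 Conclusion

Feature importance alone does not determine redundancy. For NCC, the deciding additional quantity is the variance ratio. For linear probing, it is also the depth $\sqrt{2\log n}$ to which the support set reaches into the tails. That depth grows slowly, so a weak high-variance feature can harm every probe for exponentially many shots.

## Appendix A: Proofs for NCC

Let $m_A,o_A$ be the separation and offset of NCC on block $A$. Define $\theta\in(0,\pi/2)$ by $\tan\theta=\|\hat\mu_T\|_\Sigma/\|\hat\mu_S\|_\Sigma$. Since $\Sigma$ is block diagonal, NCC on both blocks satisfies

$$m+o=\frac{\langle\hat\mu,\mu-\bar p\rangle}{\|\hat\mu\|_\Sigma}=(m_S+o_S)\cos\theta+(m_T+o_T)\sin\theta .$$

Hence adding $T$ raises the class-$a$ error exactly when

$$m_T+o_T<\tan(\theta/2)\,(m_S+o_S),\tag{6}$$

and lowers it under the reverse inequality. For class $b$, negate the offsets.

**Proof of Theorem 3.1.** Orient the coordinates so that $\mu_i\ge0$. Set

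$$X_i=\sqrt{2n}\,\hat\mu_i/\sigma_i,\qquad X_i'=\sqrt{2n}\,(\mu_i-\bar p_i)/\sigma_i.$$

These four variables are independent, with $X_i,X_i'\sim\mathcal N(\alpha_i,1)$, and $\theta=2\varphi$. Condition (6) reads $e_1X_1'\sin\varphi-e_2X_2'\cos\varphi>0$. Conditioning on $X_1,X_2$ gives the formula.

Now condition on $|X_i|=u_i>0$. The signs have probabilities proportional to $\exp(e_1\alpha_1u_1+e_2\alpha_2u_2)$. Let $\phi=\Phi'$. Pairing opposite sign vectors shows that the $\varphi$-derivative of the conditional probability is a positive multiple of

$$\begin{aligned}&\sinh(\alpha_1u_1+\alpha_2u_2)\,\phi(\alpha_1\sin\varphi-\alpha_2\cos\varphi)\,(\alpha_1\cos\varphi+\alpha_2\sin\varphi)\\ {}+{}&\sinh(\alpha_1u_1-\alpha_2u_2)\,\phi(\alpha_1\sin\varphi+\alpha_2\cos\varphi)\,(\alpha_1\cos\varphi-\alpha_2\sin\varphi).\end{aligned}$$

If $\alpha_2>0$, each factor in the second line is smaller in absolute value than the positive factor above it. If $\alpha_2=0$, both lines are positive. Since $\varphi$ increases strictly with $r$, so does $P$.

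Dominated convergence gives continuity, the value of $P(0+)$, and

$$P(\infty)=\Pr[e_1X_1'>e_2X_2']\ge\Pr[X_1>0,\ X_1'>|X_2'|]\ge1-\Phi(-\alpha_1)-2\Phi\Big(-\frac{\alpha_1-\alpha_2}{\sqrt2}\Big).$$

Under the last hypothesis this is at least $1-\Phi(-2.4)-2\Phi(-1.7)>0.9$, so $r_*$ exists. ∎

**Proof of Theorem 3.2.** The variable $\|\hat\mu_A\|_\Sigma$ has second moment $N_A^2$. It is a Lipschitz function of a standard Gaussian vector, with constant $\|\Sigma_A\|_{\rm op}/\sqrt{2n}$. By the Gaussian Poincaré inequality, its mean is within that constant of $N_A$.

Also, $\langle\hat\mu_A,\mu_A\rangle$ is Gaussian with mean $\|\mu_A\|_2^2$ and variance at most $N_A^2/2n$, and $o_A\sim\mathcal N(0,1/2n)$. Since $\sqrt{2n}\,\delta\ge1$, Gaussian concentration gives

$$\big|\|\hat\mu_A\|_\Sigma-N_A\big|\le\zeta_AN_A,\qquad \big|\langle\hat\mu_A,\mu_A\rangle-\|\mu_A\|_2^2\big|\le\delta N_A,\qquad |o_A|\le\delta,\tag{7}$$

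except with probability $4e^{-n\delta^2}=\eta/2$.

On this event, $m_A\pm o_A\le Q_A^+$. If $Q_A^->0$, then also $m_A\pm o_A\ge Q_A^-$. Each hypothesis of the theorem forces the $Q^-$ it contains to be positive. Both conclusions therefore follow from (6).

For (4), put $\upsilon=\delta/w_2\le1/C_r$ and $\xi=w_2/w_1$. For large $C_r$ we have $N_i^\pm=\sigma_i^2w_i(1+O(\upsilon))$ and $Q_i^\pm=w_i(1+O(\upsilon))$. It thus suffices that

$$f(\xi):=\frac{\psi(r\xi)}{\xi}=\frac r{1+\sqrt{1+r^2\xi^2}}>1+C'\upsilon$$

for an absolute constant $C'$. The function $f$ has negative derivative on $(0,\infty)$ and equals 1 at $\xi_0=\sqrt{(r-2)/r}$. Condition (4) gives $\xi\le\xi_0/(1+\xi_0C_r\upsilon)$ with $C_r\upsilon\le1$. Hence $f(\xi)\ge1+c_rC_r\upsilon$, where $c_r>0$ depends only on $r$. Taking $C_r$ large proves the claim.

Finally, fix $w_1,w_2$ with $\xi>\xi_0$. Then $f(\xi)<1$, so the second conclusion applies for large $n$. The factor in (4) is therefore optimal. ∎

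## Appendix B: Proof of Theorem 4.1

### B.1 Loss minimizers are probes

**Lemma B.1.** *If $(\hat\beta,\hat\beta_0)$ minimizes (3) and $\hat\beta\ne0$, then $\hat\beta$ is a probe.*

*Proof.* The optimality conditions give numbers $\kappa_j^y\ge0$, each the negative of a subgradient of $\ell$ at the corresponding score. They satisfy $\sum_j\kappa_j^a=\sum_j\kappa_j^b=:K$, and $\sum_{y,j}\kappa_j^yx_j^y$ is a positive multiple of a subgradient of $\|\cdot\|$ at $\hat\beta$.

That subgradient is nonzero, so $K>0$. Put $v=\sum_{y,j}\kappa_j^yx_j^y/2K$. Then $\hat\beta/\|\hat\beta\|$ maximizes $\langle\cdot,v\rangle$ on the unit ball.

Let $c^y$ be the decreasing rearrangement of $\kappa^y/K$. Then $F(\beta)\le\langle\beta,v\rangle$ for every $\beta$. By convexity of $\ell$, smaller scores within a class receive weakly larger weights. Equality therefore holds at $\hat\beta$. ∎

### B.2 The curve $M$

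The function $\Gamma$ is strictly decreasing. For $t<W$ we have $\Gamma(t)=\|\beta_t\|_\Sigma(M(t)-t)>0$, so $M(t)>t$.

Let $t<t'<W$. If $M(t)\le t'$, then $M(t)<M(t')$. Otherwise, multiplying the inequalities that express the optimality of $\beta_t$ and $\beta_{t'}$ gives

$$(M(t)-t)(M(t')-t')\ge(M(t')-t)(M(t)-t').$$

This simplifies to $(t'-t)(M(t')-M(t))\ge0$. Thus $M$ is nondecreasing.

For (5), let $v=(\Sigma+\lambda I)^{-1}\mu$ and $t=\|v\|_\Sigma$. For a Euclidean unit vector $\beta$,

$$\langle\beta,\mu\rangle=\beta^\top\Sigma v+\lambda\langle\beta,v\rangle\le t\|\beta\|_\Sigma+\lambda\|v\|_2,$$

with equality exactly at $v/\|v\|_2$. As $\lambda$ increases from $0$ to $\infty$, $t$ decreases strictly from $W$ to $0$.

### B.3 Extreme averages of a Gaussian sample

Write $x_j^y=\mu-\Sigma^{1/2}g_j^y$, where the $g_j^y$ are independent standard Gaussian vectors. Let $h_k^y(u)$ be the average of the $k$ largest values of $\langle u,g_j^y\rangle$.

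We need a lower bound in every direction, but an upper bound in only a few. This asymmetry avoids an error term of order $\sqrt d$.

**Lemma B.2.** *Let $V$ be a fixed set of at most $J$ Euclidean unit vectors, where $J\ge1$. Put $\varepsilon=C\big(\sqrt{d/n}+\sqrt{\log(d(J+1)/\eta)}\big)$, where $C$ is a sufficiently large absolute constant, so that $\varepsilon\ge1$. With probability at least $1-\eta$, for all $y$ and $k$,*

$$h_k^y(u)\ge\rho_k-\varepsilon\quad\text{for all unit }u,\qquad h_k^y(v)\le\rho_k+\varepsilon\quad\text{for all }v\in V.$$

*Proof.* Drop the index $y$. Let $H_k=\mathbb Eh_k(v)$, which is the same for all unit $v$. We repeatedly use

$$0\le\rho_k-\rho_{k'}\le\sqrt{2\log(k'/k)}\qquad(k\le k').\tag{8}$$

Jensen's inequality gives $e^{tH_k}\le(n/k)e^{t^2/2}$ for $t>0$. Hence $H_k\le\rho_k$.

For a lower bound, take $k$ disjoint groups of $N=\lfloor n/k\rfloor\ge n/2k$ points. Then $h_k(v)$ is at least the average of the group maxima. The expected maximum of $N$ independent standard normals is at least $\sqrt{2\log N}-O(1)$. Thus $H_k\ge\rho_k-C_1$ for an absolute constant $C_1$.

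Gordon's min–max comparison [17] has the following standard consequence. If $G$ is an $n\times d$ standard Gaussian matrix, $\xi\sim\mathcal N(0,I_n)$, and $U\subset\mathbb R^n$ is a finite set of unit vectors, then

$$\mathbb E\min_{\|u\|_2=1}\max_{v\in U}\langle Gu,v\rangle\ \ge\ \mathbb E\max_{v\in U}\langle\xi,v\rangle-\sqrt d .$$

Take $U$ to be the normalized indicators of the $k$-element subsets. This gives $\mathbb E\min_uh_k(u)\ge H_k-\sqrt{d/k}$.

Both $\min_uh_k(u)$ and $h_k(v)$ are $k^{-1/2}$-Lipschitz functions of $G$. Put $t^2=2\log(4(J+1)/\eta)$. By Gaussian concentration, the bounds

$$h_k(v)\le\rho_k+t\quad(v\in V),\qquad \min_uh_k(u)\ge\rho_k-C_1-\sqrt{d/k}-t$$

hold for both classes and all $k$, except with probability $2(J+1)\sum_{k\ge1}e^{-kt^2/2}\le\eta$.

Let $k_0=\min(d,n)$. For $k\ge k_0$ we have $\sqrt{d/k}\le1+\sqrt{d/n}$. For $k<k_0$, use $h_k\ge h_{k_0}$ together with $\rho_{k_0}\ge\rho_k-\sqrt{2\log d}$. ∎

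### B.4 From objective values to separation

Apply Lemma B.2 with $J=W+1$ to the vectors $\Sigma^{1/2}\beta_t/\|\beta_t\|_\Sigma$, for integers $t\in[0,W)$. The rest of the proof is deterministic on this event, so it covers all weights simultaneously.

Summation by parts gives

$$F(\beta)=\langle\beta,\mu\rangle-\tfrac12\sum_{y,k}\pi_k^yh_k^y(\Sigma^{1/2}\beta).$$

Let $\hat\beta$ be a probe of depth $s$ with $\|\hat\beta\|=1$. Put $\hat m=m(\hat\beta)$, $s_-=s-\varepsilon$ and $s_+=s+2\varepsilon$. The lower bound in the lemma gives

$$\|\hat\beta\|_\Sigma(\hat m-s_-)\ge F(\hat\beta)\ge F(0)=0.\tag{9}$$

**Part (a).** If $s_+\ge W$, then (9) gives $\hat m\ge W-3\varepsilon$, while $M(s+\tau)=W$. Both bounds follow.

Suppose now that $s_+<W$. The integer $t_0=\lceil s+\varepsilon\rceil$ is at most $s_+$. The upper bound in the lemma gives

$$F(\hat\beta)\ge F(\beta_{t_0})\ge\Gamma(t_0)\ge\Gamma(s_+)>0.\tag{10}$$

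Take any $t<\hat m$, so that $t<W$. By the definition of $\Gamma$,

$$\|\hat\beta\|_\Sigma(\hat m-t)\le\Gamma(t),\qquad \Gamma(s_+)\ge\|\beta_t\|_\Sigma(M(t)-s_+).$$

Combining these with (9) and (10) yields

$$\frac{\hat m-s_-}{\hat m-t}\ \ge\ \frac{\Gamma(s_+)}{\Gamma(t)}\ \ge\ \frac{M(t)-s_+}{M(t)-t}.$$

The norms have cancelled, which is why no condition number appears. Rearranging,

$$(t-s_+)\big(\hat m-M(t)\big)\le3\varepsilon\big(M(t)-t\big).\tag{11}$$

For the upper bound, take $t=s+\tau$. If $t\ge\hat m$, then $M(t)\ge\min(t,W)\ge\hat m$. Otherwise (11) gives

$$\hat m-M(t)\le\frac{3\varepsilon W}{\tau-2\varepsilon}\le\tau .$$

For the lower bound, take $t=s-\tau$, which is below $\hat m$ by (9). Then (11) gives

$$M(t)-\hat m\le\frac{3\varepsilon(W+\tau)}{\tau+2\varepsilon}\le\sqrt{3\varepsilon W}+3\varepsilon=\tau .$$

**Part (b).** Here $s=\rho_k$ and $s_+<W$. Since $F(\beta_{t_0})>0$ and $F$ is positively homogeneous, its maximum on the unit ball is attained on the sphere. So the probe exists.

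Put $h^y=h_k^y(\Sigma^{1/2}\hat\beta/\|\hat\beta\|_\Sigma)$ and $\bar h=(h^a+h^b)/2$. Then $\Gamma(s_+)\le F(\hat\beta)\le\Gamma(\bar h)$, so $\bar h\le s_+$. Each $h^y$ is at least $s_-$. Therefore

$$|o|=\tfrac12|h^a-h^b|\le s_+-s_-=3\varepsilon .$$

If $k=1$, the separation bound is part (a). If $k>1$, minimality of $k$ and (8) give $\rho_k\ge W-4\varepsilon$. By (9), $\hat m\ge W-5\varepsilon$. Since $W>2\varepsilon$ implies $\tau\ge5\varepsilon$, we get $\hat m\ge W-\tau\ge M(R-\tau)-\tau$. ∎

## Appendix C: Proofs of Proposition 4.2 and Theorem 4.3

**Proof of Proposition 4.2.** The residuals are independent of $e$ and have covariance at most $\Sigma$. With probability at least $1-\eta$, no score $\langle e,x_j^y\rangle$ lies more than $R'\|e\|_\Sigma$ below its class average. Since $L_c$ never exceeds the ordinary average,

$$\langle\hat\beta,\hat\mu\rangle\ge F(\hat\beta)\ge F(e)\ge\|\hat\mu\|_2-R'\|e\|_\Sigma .$$

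Thus $\|\hat\beta-e\|_2^2\le2R'\|e\|_\Sigma/\|\hat\mu\|_2$, which implies the first bound.

The Euclidean normalizations of $\Sigma^{1/2}\hat\beta$ and $\Sigma^{1/2}e$ then differ by at most $2\vartheta$. Taking inner products with $\Sigma^{-1/2}\mu$ gives the second bound. ∎

**Proof of Theorem 4.3.** Rescale so that $\sigma_1=1$, and take $\eta=1/\omega$. The condition number of $\Sigma$ and the ratio $W/\omega$ are fixed.

*Step 1: the curve.* Substitute the model into (5), and write $\tilde r=r(1+\lambda)/(r+\lambda)$. Then

$$t=\frac{\sqrt{q(w_1^2+\tilde r^2w_2^2)}}{1+\lambda},\qquad M(t)=\frac{\sqrt q\,(w_1^2+\tilde rw_2^2)}{\sqrt{w_1^2+\tilde r^2w_2^2}},$$

with $\tilde r=r$ at $t=0$. Thus, for $t\ge0$, $M(t)/\omega$ is a fixed function of $t/\omega$. Squaring shows that $M(t)-\omega$ has the sign of $r_0-\tilde r$.

Suppose $r>r_0$. Then $\tilde r$ decreases from $r$ to 1 as $t$ increases from 0 to $W$. It equals $r_0$ when $1+\lambda=r_0(r-1)/(r-r_0)$. Since

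$$\sqrt{w_1^2+r_0^2w_2^2}=r_0\,\frac{w_1^2+w_2^2}{2w_1},$$

this happens at $t_*=\sqrt q\,R_*$. Hence $M<\omega$ on $[0,t_*)$ and $M>\omega$ on $(t_*,\infty)$.

*Step 2: parts (b) and (c).* In both parts $nw_1^2\to\infty$, so $\varepsilon$ and $\tau$ are $o(\omega)$.

For (b), Theorem 4.1(b) gives an SVM with offset $o(\omega)$ and separation at least $M((1+\gamma/2)t_*)-o(\omega)$. By Step 1, this proves the error bound. If $R\le(1-\gamma)W$, the selected index is eventually $k=1$.

For (c), we have $M(0)>\omega$, and every probe has separation at least $M(-\tau)-\tau$. Optimality gives $\langle\beta_{-\tau},\mu\rangle+\tau\|\beta_{-\tau}\|_\Sigma\ge\|\mu\|_2$. So $\beta_{-\tau}$ makes an angle $o(1)$ with $\mu$, and $M(-\tau)=M(0)-o(\omega)$.

*Step 3: separations in part (a).* By passing to subsequences, it suffices to treat two cases.

Suppose first that $nw_1^2\to\infty$. Then $\omega_n\sim\omega$ and $\tau=o(\omega)$. Every probe on all features has separation at most $M((1-\gamma/2)t_*)+o(\omega)$, which is at most $(1-c_0)\omega_n$.

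The covariance on $S$ is the identity, so $M_S\equiv\omega$. Every probe on $S$ therefore has separation $(1-o(1))\omega$. In particular, it makes an angle $o(1)$ with $\mu_S$.

Suppose next that $nw_1^2$ is bounded. Then $n$ and $w_1$ are bounded, and $q\to\infty$. Apply (7) and Proposition 4.2 to $S$ and to the full feature set. On either set, every probe makes an angle $o(1)$ with the NCC direction and has separation $Q+o(\omega)$, with the corresponding $Q$. We have $Q_S=\omega_n$. Because $w_2<w_1$,

$$Q_{\rm all}=\frac{\sqrt q\,(w_1^2+rw_2^2)}{\sqrt{w_1^2+r^2w_2^2+(1+r^2)/2n}}\le\frac{M(0)}{\omega}\,\omega_n .$$

The ratio $M(0)/\omega$ is a constant below one.

In both cases, the claimed error bound on all features follows for any intercept. It remains to show that fitted offsets on $S$ are $o(\omega)$.

*Step 4: the two classes have matching scores.* For a direction $\beta$ on $S$, sort the scores $\langle\beta,x_j^y\rangle/\|\beta\|_2$ within each class, and call them $t_j^y$. We claim that

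$$D=\max_j|t_j^a-t_j^b|=o(\omega)$$

uniformly over probes. Since $q\le\omega^2$ and $\log n=O(\omega^2)$, all support points have norm $O(\omega)$ with probability tending to one. By the angle bounds in Step 3, it is enough to check $\beta=\mu_S$ in the first case and $\beta=\hat\mu_S$ in the second.

For $\beta=\mu_S$, the scores are $\omega$ minus independent standard normals. Apply Lemma B.2 in dimension one with $V=\{\pm1\}$. It gives $|h_k^y(\pm1)-\rho_k|=O(\sqrt{\log\omega})$ for all $k$.

For $j\le n/2$, the $j$-th largest of these normals lies between $2h^y_{2j}(1)-h^y_j(1)$ and $h^y_j(1)$. By (8), it equals $\rho_j+O(\sqrt{\log\omega})$. The $j$-th smallest is handled symmetrically. For odd $n$ and $j=(n+1)/2$, the median lies between $-h_j^y(-1)$ and $h_j^y(1)$, so it is $O(\sqrt{\log\omega})$. This proves the claim in the first case.

For $\beta=\hat\mu_S$, each of the boundedly many scores is $\|\hat\mu_S\|_2+O_P(1)$, because $\bar p$ and the residuals are independent of $\hat\mu_S$. This proves the claim in the second case.

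*Step 5: fitted intercepts.* For $\mathrm{SVM}_k$, the definition gives $|o|\le D/2$. For (3), put $\tilde\ell(t)=\ell(\|\hat\beta\|_2t)$. The offset minimizes

$$\mathcal J(o)=\sum_j\big[\tilde\ell(t_j^a+o)+\tilde\ell(t_j^b-o)\big].$$

Let $\mathcal J_0$ be the even function obtained by replacing each $t_j^b$ with $t_j^a$. Both functions are coercive, since $\hat\beta\ne0$ forces $\ell$ to be nonconstant. Monotonicity of $\tilde\ell'$ gives

$$\mathcal J_0'(o-D)\le\mathcal J'(o)\le\mathcal J_0'(o+D)$$

almost everywhere. The endpoints of their intervals of minimizers therefore differ by at most $D$. The interval for $\mathcal J_0$ is centered at zero, so the fitted offset satisfies $|o|\le D=o(\omega)$. Since $\omega_n\ge\sqrt{2/3}\,\omega$, part (a) follows. ∎

## References

[1] J. Zhang, X. Luo, L. Gao, D. Zou, H. T. Shen and J. Song. From channel bias to feature redundancy: Uncovering the "less is more" principle in few-shot learning. arXiv:2310.03843.

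[2] B. Schölkopf, A. Smola, R. Williamson and P. Bartlett. New support vector algorithms. *Neural Computation*, 2000.

[3] K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

[4] G. Trunk. A problem of dimensionality: A simple example. *IEEE TPAMI*, 1979.

[5] J. Fan and Y. Fan. High-dimensional classification using features annealed independence rules. *Annals of Statistics*, 2008.

[6] B. Sorscher, S. Ganguli and H. Sompolinsky. Neural representational geometry underlies few-shot concept learning. *PNAS*, 2022.

[7] S. Minsker, M. Ndaoud and Y. Shen. Classification in the high dimensional anisotropic mixture framework: A new take on robust interpolation. *JMLR*, 2025.

[8] K. Bleakley and A. Ramdas. Extreme classification: Beating chance with one training example from each class. arXiv:2609.20897.

[9] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala and L. Zdeborová. Learning Gaussian mixtures with generalised linear models: Precise asymptotics in high-dimensions. *NeurIPS*, 2021.

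[10] Y. Cao, Q. Gu and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. arXiv:2104.13628.

[11] A. Tsigler, L. Chamon, S. Frei and P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

[12] B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *JASA*, 1975.

[13] A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.

[14] G. Lanckriet, L. El Ghaoui, C. Bhattacharyya and M. Jordan. Minimax probability machine. *NeurIPS*, 2001.

[15] A. Takeda, H. Mitsugi and T. Kanamori. A unified robust classification model. *ICML*, 2012.

[16] K. Chaudhuri, K. Ahuja, M. Arjovsky and D. Lopez-Paz. Why does throwing away data improve worst-group error? arXiv:2205.11672.

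[17] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 1985.
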